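# Least Activating Spike Trains in Vesicle-Mediated Signaling with Bounded Batches and High Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the batch arrival–degradation model of vesicle-mediated signaling, periodic spike trains have been observed to hit a molecule threshold less often than Poisson trains of the same rate. We determine how far this comparison extends by minimizing the steady-state hitting probability over all stationary trains, allowing arbitrary correlations between intervals but no vesicle depletion. For every bounded release size distribution and every sufficiently high threshold $n$, we obtain the exact infimum at all rates. For a fixed release size, the solution holds at every threshold above that size. Up to a critical rate, the periodic train is the unique minimizer. Beyond it, the infimum is approached by periodic firing interrupted by rare, very large bursts. As $n\to\infty$, the transition occurs while the mean count is still about $\sqrt{\ln n}$ standard deviations below the threshold, and the largest factor by which the mean recurrence time can exceed its periodic value is of order $\sqrt{n/\ln n}$. Examples with doublet trains show that the solution can fail at low thresholds and for unbounded release sizes.

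## 1 Introduction

Synapses and endocrine cells secrete signaling molecules in packets, which are then cleared one molecule at a time. A downstream target responds when enough molecules are present simultaneously. How often this happens depends on the overlap between packets, and therefore on the timing of the spikes that trigger them.

Hauke, Voits and Schwarz [1] studied this dependence for general release size distributions. They derived post-release moments for gamma-distributed intervals and expressed the mean recurrence time of a threshold through the probability that a release ends at or above it. In their simulations, the fixed-interval train generally had a longer recurrence time than the Poisson train, and they concluded that irregular timing promotes activation. The strongest form of this conclusion would be that the fixed-interval train activates less often than *every* other train of the same rate.

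Earlier results do not decide this question. Stationary moments for renewal arrivals with fixed batches are classical [2]. For renewal shot noise with exponential amplitudes and deterministic decay, Brémont [3] studied the high-threshold mean first-passage time, and Wang and Zhang [4] found an exact series for it. Jensen's inequality applied to that series shows that fixed intervals are slowest within their model. In queueing theory, regular arrivals minimize blocking among renewal streams of single customers with exponential service [5], and they minimize the delay at an exponential server among general streams [6]. These results rest on explicit formulas or on global convexity, as do their extensions [7] and related results on one-dimensional crystals [8]. A hitting probability saturates at one and is not globally convex.

Here we solve the minimization problem for bounded release sizes and sufficiently high thresholds. We borrow the idea of averaging a supporting plane from the convexity arguments just mentioned. The main step is to prove that the tangent plane at the fixed-interval train lies below the hitting probability everywhere, up to a critical rate. One ingredient is that the probability of at least $n$ successes in independent trials is convex in the logarithms of the success probabilities wherever the mean is at most $n$. The closest inequalities known to us are the Schur-convexity results of [9, 10].

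Sec. 2 defines the model. Sec. 3 gives the lower bound, the matching construction and the location of the transition. Sec. 4 shows that the assumptions are needed, and Sec. 5 discusses the results. The longer proofs are in the Supplemental Material below.

## 2 Model

As in [1], each spike releases an independent number of molecules with distribution $q$, and each molecule has an independent exponential lifetime of mean one. Except in Sec. 4, we assume that $q$ is supported on $\{0,\dots,M\}$, with $M\ge1$ and $q_M>0$. Its mean and variance are $\bar m$ and $\sigma_m^2$.

A *train of rate* $\lambda$ is a stationary sequence of strictly positive intervals with mean $1/\lambda$, independent of release sizes and lifetimes. Seen from a given spike, the current and earlier batches have ages
$$0=T_0<T_1<T_2<\cdots,\qquad \mathbb E\,T_k=k/\lambda .$$
We call such an increasing sequence *admissible* if $T_k/k$ has a finite positive limit. By the ergodic theorem, the ages of any train are almost surely admissible. The admissible sequences form a convex set.

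Given the ages, the numbers $Y_k$ of survivors from the different batches are independent. If batch $k$ had size $m$, then $Y_k$ is binomial with parameters $m$ and $e^{-T_k}$. The post-release count and its mean are
$$N=\sum_{k\ge0}Y_k,\qquad \mu(T)=\bar m\,x(T),\qquad x(T):=\sum_{k\ge0}e^{-T_k}.$$
For an integer threshold $n$, let $f(T)=\mathbb P(N\ge n\mid T)$. The *hitting probability* of the train is
$$h=\mathbb E f(T).$$
This is the quantity $\pi^+_{\ge n}$ of [1]. As there, every release ending at or above $n$ counts as a hit, and the mean recurrence time of an ergodic train is $1/(\lambda h)$. We write $h_{\min}(\lambda)$ for the infimum of $h$ over all trains of rate $\lambda$.

The fixed-interval train has ages $T^\lambda_k=k/\lambda$ and hitting probability $h_F(\lambda)$. Its mean count $\mu_F(\lambda)=\bar m/(1-e^{-1/\lambda})$ lies between $\bar m\lambda$ and $\bar m(\lambda+1)$. We also use
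$$R(\lambda)=\lambda\,[1-h_F(\lambda)],\qquad B(\lambda)=\frac{d}{d\lambda}\,[\lambda h_F(\lambda)] .$$
Thus $R$ is the rate of subthreshold releases, and $B$ is the number of additional hits per additional spike.

## 3 Minimal hitting probability

### 3.1 Fixed-Interval Train and Interrupted Train

**Theorem 1.** *Assume one of the following:*

*(a) $q$ is bounded and $n\ge n_0(q)$, where $n_0(q)$ is a sufficiently large constant independent of the rate;*

*(b) every release has size $M$, and $n>M$.*

*Then $R$ has a unique global maximizer $\lambda_c$, and*
$$
h_{\min}(\lambda)=\begin{cases}h_F(\lambda),&\lambda\le\lambda_c,\\[2pt] 1-R(\lambda_c)/\lambda,&\lambda>\lambda_c.\end{cases}\tag{1}
$$
*For $\lambda\le\lambda_c$, the fixed-interval train is the only minimizer. For $\lambda>\lambda_c$, the infimum is not attained, and in particular $h_{\min}(\lambda)<h_F(\lambda)$.*

Case (a) includes multimodal and lattice distributions, such as a binomial number of vesicles with bounded content. As an example of (b), take $M=1$ and $n=2$. Then $R(\lambda)=\lambda\prod_{k\ge1}(1-e^{-k/\lambda})$, with $\lambda_c\approx0.88$ and $R(\lambda_c)\approx0.51$. The latter number is the largest rate at which any train can release molecules into an empty system.

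We first construct the trains for the second branch of Eq. (1). Fix $\lambda'<\lambda$. One cycle consists of $K$ intervals of length $1/\lambda'$, followed by a burst of $K'=\lceil K(\lambda/\lambda'-1)\rceil+1$ equal intervals. The burst lasts $(K+K')/\lambda-K/\lambda'$, which is positive and bounded in $K$. Repeating the cycle with a uniformly random starting index gives an ergodic train of rate $\lambda$.

At the end of the $j$-th long interval, the ages $T_0,\dots,T_j$ agree with $T^{\lambda'}$. All older batches together contribute a mean of $O(Ke^{-j/\lambda'})$ molecules. The hitting probability is therefore at most $h_F(\lambda')+o(1)$ for $\sqrt K\le j\le K$. These spikes make up a fraction $\lambda'/\lambda+o(1)$ of the train. Letting $K\to\infty$ gives
$$h_{\min}(\lambda)\le 1-R(\lambda')/\lambda\qquad(\lambda'\le\lambda).\tag{2}$$

### 3.2 Tangent Plane Bound

For the fixed-interval train, set $a_k=\mathbb E[Y_k;N=n]$, where the semicolon restricts the expectation to an event. Supplement IA shows that $a_k=-\partial f/\partial T_k$ at $T^\lambda$ and that
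$$B(\lambda)=h_F(\lambda)+\sum_k a_k\,k/\lambda .\tag{3}$$
The tangent plane of $f$ at $T^\lambda$ is consequently
$$\ell_\lambda(T)=B(\lambda)-\sum_k a_kT_k .$$
We call the rate $\lambda$ *supporting* if
$$f(T)>\ell_\lambda(T)\quad\text{for every admissible }T\ne T^\lambda.\tag{4}$$

**Proposition 2.** *Under either assumption of Theorem 1, the equation $B(\lambda)=1$ has a smallest positive root $\lambda_c$, and every $\lambda\le\lambda_c$ is supporting.*

The proof is in Supplement IC for case (b) and in Supplement IIA–D for case (a).

*Proof of Theorem 1.* Since $\ell_\lambda$ is affine, its average over a train depends only on the rate of that train. For $\lambda\le\lambda_c$, averaging Eq. (4) gives $h\ge h_F(\lambda)$, with equality only if $T=T^\lambda$ almost surely.

At $\lambda_c$, Eq. (3) gives $\sum_k ka_k=R(\lambda_c)$. Averaging Eq. (4) for $\lambda_c$ over any train of rate $\lambda\ne\lambda_c$ therefore yields
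$$h>1-R(\lambda_c)/\lambda .$$
Together with Eq. (2), this proves the second branch and shows that it is not attained. Applied to the fixed-interval train, the same inequality gives $R(\lambda)<R(\lambda_c)$. ∎

We do not compute $n_0(q)$. The following sufficient condition, proved in Supplement ID, is fully explicit.

**Proposition 3.** *Let $q$ be bounded and put $z=e/q_M$. If*
$$n\ge M(2z\lambda+\ln z)+\ln4,\tag{5}$$
*then $B(\lambda)\le1/2$ and $\lambda$ is supporting. The fixed-interval train is then the unique minimizer at rate $\lambda$.*

### 3.3 Critical Release Rate

At high rates, the Fano factor of the count under the fixed-interval train tends to $\phi=(\sigma_m^2+\bar m)/(2\bar m)$. This number determines where the transition occurs and how much can be gained beyond it (Supplement IIC and IIE).

**Theorem 4.** *For fixed bounded $q$ and $n\to\infty$,*
$$n-\mu_F(\lambda_c)=\sqrt{\phi n\Big(\ln\frac{n}{2\pi\phi}+o(1)\Big)},\tag{6}$$
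$$\sup_{\lambda>0}\frac{h_F(\lambda)}{h_{\min}(\lambda)}=(1+o(1))\sqrt{\frac{n}{\phi\ln n}} .\tag{7}$$

Regular firing thus ceases to be optimal while hits are still rare. At that point, a small increase of the rate produces one additional hit per additional spike. Placing the same spikes in a large burst also costs one hit each, and this cost does not grow as more spikes are added.

## 4 Doublet Trains

Without the assumptions of Theorem 1, a train of period two can outperform all the trains considered so far. Let the *doublet train* alternate between intervals $0.01$ and $0.71$, so that $\lambda=1/0.36$.

**Theorem 5.** *Let $d\to\infty$ and $n=3d/2$ in either of the following settings:*

*(i) $d$ is even, $q_d=\rho>0$, $q_0=1-\rho$, and $\rho\ln^3d\to0$;*

*(ii) $q$ is the single distribution with mass $\exp(-d_i^{3/2})$ at each $d_i=2^{4^i}$, $i\ge1$, and the remaining mass at zero, while $d=d_i$ and $\rho=q_d$.*

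*Then the doublet train has $h\le(\tfrac12+o(1))\rho^2$, whereas*
$$\inf_{\lambda'\le\lambda}\,[1-R(\lambda')/\lambda]\ge(\tfrac{22}{23}-o(1))\rho^2 .$$

The infimum includes $h_F(\lambda)$, so Eq. (1) fails in both settings. Setting (i) describes one unreliable release site with a threshold of one and a half vesicles. It shows that the restriction on $n$ in Theorem 1(a) is needed. Setting (ii) shows that boundedness cannot be replaced by finiteness of all exponential moments, since Eq. (1) then fails at infinitely many thresholds. The mechanism resembles the clustering of penetrable particles [11]: grouping spikes reduces the number of pairs close enough to cause a hit. The proof is in Supplement III.

## 5 Summary and Discussion

For bounded release sizes and high thresholds, the recurrence time comparison of [1] extends from the Poisson train to all stationary trains exactly when $\lambda\le\lambda_c$. In that range, no interval distribution or correlation structure gives a longer mean recurrence time than regular firing. At higher rates, irregularity can suppress activation, by at most the factor in Eq. (7).

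These results concern steady-state hits. They do not order first-passage times from an empty system. They also require a release distribution that is independent of earlier spikes. In the depletion model of [1], with bounded vesicle content and a threshold above the largest content of the full pool, the infimum is zero at every rate. To see this, place $K$ spikes within a time $1/K$ and repeat with period $K/\lambda$. As $K\to\infty$, with probability tending to one no site refills during a burst and no molecule survives from earlier bursts. A nontrivial version of that problem needs a further constraint, such as a refractory period.

---

# Supplemental Material

In Sections I and II, probabilities refer to a fixed admissible sequence of ages.

## I. Bounds at Finite Thresholds

### A. General Train: Derivatives

Let $v_0=0$ and $v_k=O(k)$. Primes on $f$ denote derivatives of $f(T+tv)$ at $t=0$. Put
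$$S=\sum_kv_kY_k,\qquad Q=\sum_kv_k^2Y_k .$$
First keep only finitely many batches. Each $Y_k$ is a linear death process in its age, so for any function $\chi$,
$$\partial_{T_k}\mathbb E\chi(Y)=\mathbb E\big[Y_k\big(\chi(Y-e_k)-\chi(Y)\big)\big],$$
where $e_k$ is the $k$-th unit vector. Taking $\chi=\mathbf 1_{N\ge n}$ and then $\chi=S\,\mathbf 1_{N=n}$ gives
$$f'=-\mathbb E[S;N=n],\qquad f''=\mathbb E[S^2;N=n]-\mathbb E[S^2-Q;N=n+1].\tag{S1}$$

These formulas pass to infinitely many batches. Indeed, let $G$ be the generating function of $q$. Since $T_k$ grows linearly, the generating function $\prod_kG(1+(\zeta-1)e^{-T_k-tv_k})$ of $N$ converges locally uniformly for complex $\zeta$ and small complex $t$. Its coefficients and their $t$-derivatives therefore converge. The right-hand sides of Eq. (S1) converge by domination, because $\sum_k|v_k|Y_k$ is square integrable.

Choosing $v_k=k$ proves Eq. (3) and the continuity of $B$.

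### B. General Train: Convexity

**Lemma 1.** *If $Mx(T)<n$ and $v\neq0$, then*
$$f''\ge\Big(1-\frac{Mx(T)}n\Big)\mathbb E[S^2;N=n]>0 .$$

*Proof.* Keep finitely many batches and condition on their sizes. Molecule $i$ then survives independently with some probability $p_i$, and $\mu_*:=\sum_ip_i\le Mx(T)$. For a set $U$ of molecules, let $P(U)$ be the probability that exactly these molecules survive, and let $S(U)$, $Q(U)$ be the corresponding values of $S$, $Q$. Put
$$p(U)=\sum_{i\in U}p_i,\qquad D(U)=|U|-p(U).$$
Only the current batch has $p_i=1$, and $n>M$. Hence $D>0$ on sets of size $n$.

For $|U|=n+1$, write $u_i=S(U\setminus i)$. Then
$$\sum_{i\in U}u_i=nS(U),\qquad \sum_{i\in U}u_i^2=(n-1)S(U)^2+Q(U),\qquad \sum_{i\in U}D(U\setminus i)=nD(U).$$
The Cauchy–Schwarz inequality with weights $D(U\setminus i)$ gives
$$S(U)^2-Q(U)=\frac1n\Big(\sum_iu_i\Big)^2-\sum_iu_i^2\le\sum_iu_i^2\Big(\frac{D(U)}{D(U\setminus i)}-1\Big)=\sum_i\frac{(1-p_i)\,u_i^2}{D(U\setminus i)} .$$
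Multiply by $P(U)$, use $P(U)(1-p_i)=P(U\setminus i)\,p_i$, and sum over $U$:
$$\mathbb E[S^2-Q;N=n+1]\le\sum_{|U'|=n}P(U')S(U')^2\,\frac{\mu_*-p(U')}{n-p(U')}\le\frac{\mu_*}{n}\,\mathbb E[S^2;N=n].$$
Averaging over the sizes and removing the truncation proves the first inequality.

For strictness, consider outcomes with $Y_0=M$ and exactly $n-M$ further survivors, all from distinct batches. Each has positive probability. If $S$ vanished on all of them, exchanging one batch would show that all $v_k$ with $k\ge1$ are equal, and hence zero. ∎

The same outcomes show that $f>0$ and $\mathbb E[Y_k;N=n]>0$ whenever $n>M$. Since $x$ is convex, Lemma 1 applied along the segment from $T^\lambda$ to $T$ gives
$$f(T)>\ell_\lambda(T)\quad\text{if }Mx(T^\lambda)<n,\ \ Mx(T)\le n,\ \ T\ne T^\lambda .\tag{S2}$$

### C. Fixed Release Size: Proof of Proposition 2 in Case (b)

Here $\mu=Mx$. Put $g=1-f$. The survival indicator $X_i$ of molecule $i$ satisfies
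$$\mathbb E[p_i-X_i;N<n]=p_i(1-p_i)\,\mathbb P(N-X_i=n-1)=(1-p_i)\,\mathbb E[X_i;N=n].$$
Sum over $i$ and use $T_k>1-e^{-T_k}$ for $k\ge1$. Whenever $\mu(T)\ge n$, we obtain
$$\frac{d}{ds}g(sT)\Big|_{s=1}=\sum_kT_k\,\mathbb E[Y_k;N=n]>\mathbb E[\mu(T)-N;N<n]\ge g(T).\tag{S3}$$
By Eq. (3), it follows that $B(\lambda)>1$ whenever $\mu_F(\lambda)\ge n$. On the other hand, a hit requires a survivor from an earlier batch, so
$$B(\lambda)\le M\sum_{k\ge1}(1+k/\lambda)e^{-k/\lambda}\to0\qquad(\lambda\to0).$$
The smallest root $\lambda_c$ therefore exists. For $\lambda\le\lambda_c$ we have $B(\lambda)\le1$ and $\mu_F(\lambda)<n$.

If $\mu(T)\le n$, Eq. (4) follows from Eq. (S2). Otherwise choose $s>1$ with $\mu(sT)=n$, which is possible because $\mu(sT)\to M<n$ as $s\to\infty$. By Eq. (S3), $g(uT)/u$ increases strictly on $1\le u\le s$. Applying Eq. (S2) at $sT$ gives
$$g(T)<\frac{g(sT)}s\le\frac{1-B(\lambda)}{s}+\sum_ka_kT_k\le1-\ell_\lambda(T).\qquad∎$$

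### D. Low Release Rates: Proof of Proposition 3

For the fixed-interval train, let $W=\sum_kT_k^\lambda Y_k$. For $k\ge1$,
$$\mathbb E\big[(ze^{k/(2\lambda)})^{Y_k}\big]\le\exp\big(Mze^{-k/(2\lambda)}\big),\qquad\text{and}\qquad \sum_{k\ge1}e^{-k/(2\lambda)}\le2\lambda .$$
Using $1+W\le2e^{W/2}$ and Eqs. (3) and (5), we find
$$B(\lambda)\le2z^{-n}\,\mathbb E[z^Ne^{W/2}]\le2z^{M-n}e^{2Mz\lambda}\le\tfrac12q_M^{\,n}.$$
Eq. (5) also gives $Mx(T^\lambda)\le M(1+\lambda)<n$. By Eq. (S2), only ages with $Mx(T)>n$ remain to be treated.

Give every batch $M$ potential molecules, with lifetimes independent of its actual size. The number of potential survivors is a sum of independent Bernoulli variables with mean greater than $n$. A finite sum of this kind with integer mean has that mean as a median [12]. By discarding terms and lowering probabilities, there are at least $n$ potential survivors with probability at least $1/2$.

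On this event, select $n$ of them. They belong to at most $n$ batches, which are all full with conditional probability at least $q_M^n$. Hence
$$f(T)\ge\tfrac12q_M^{\,n}\ge B(\lambda)>\ell_\lambda(T).\qquad∎$$

## II. High Thresholds

Throughout this section, $n$ is large and $J=\lceil n/\bar m\rceil$. For $L>0$, let $\mathcal K_L$ be the convex set of admissible $T$ with $\mu(T)\le n$ and $T_{3J}\le L$. Positive constants $c,C$ may change from line to line. They and all error terms depend only on $q$ and $L$, and $\asymp$ denotes equality up to such constants. Because the ages increase,
$$k\,\bar m\,e^{-T_k}\le\mu(T).\tag{S4}$$

### A. Tilted Distribution

We use the standard combination of exponential tilting and Fourier inversion [13]. Let $T\in\mathcal K_L$, put $\psi(u)=\ln\mathbb Ee^{uN}$, and let $\mathbb P_u$ have density $e^{uN-\psi(u)}$. The $Y_k$ remain independent under $\mathbb P_u$.

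For $k\le3J$ we have $\mathbb P(Y_k=M)\ge q_Me^{-ML}$. There is thus a constant $\Theta$ with $\mathbb E_\Theta Y_k\ge M/2$ for these $k$, which gives $\psi'(\Theta)>n$. Since $\psi'(0)\le n$, there is $\theta\in[0,\Theta]$ with $\mathbb E_\theta N=n$.

For $2J<k\le3J$, Eq. (S4) gives $e^{-L}\le e^{-T_k}\le1/2$. Each of these $J$ variables takes both values $0$ and $1$ with $\mathbb P_u$-probability at least $c$, uniformly for $0\le u\le\theta$. Each therefore has variance at least $c$, and its characteristic function has modulus at most $e^{-ct^2}$ on $[-\pi,\pi]$. Together with $0\le Y_k\le M$, this gives
$$cn\le\psi''(u)\le Mn,\qquad|\psi'''(u)|\le M^2n\qquad(0\le u\le\theta),\tag{S5}$$
$$|\mathbb E_\theta e^{itN'}|\le e^{-cnt^2}\qquad(|t|\le\pi),\tag{S6}$$
where $N'$ is $N$ with at most two summands deleted.

By Lyapunov's central limit theorem, the characteristic function of $(N-n)/\sqrt{\psi''(\theta)}$ under $\mathbb P_\theta$ converges to the Gaussian one, for any choice of $T\in\mathcal K_L$ as $n\to\infty$. Eq. (S6) permits dominated convergence in the inversion integral, so
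$$\mathbb P_\theta(N=n)=\frac{1+o(1)}{\sqrt{2\pi\psi''(\theta)}}\asymp n^{-1/2}.\tag{S7}$$
Eq. (S6) also gives $|\mathbb P_\theta(N'=j+1)-\mathbb P_\theta(N'=j)|\le C/n$. Now $\mathbb P_\theta(N=n)$ is an average of the numbers $\mathbb P_\theta(N-Y_k=n-y)$ over $0\le y\le M$. Each of these numbers, and also the one with $y=-1$, therefore equals $\mathbb P_\theta(N=n)+O(1/n)$. With $\nu_k=\mathbb E_\theta Y_k$, we obtain, uniformly in $k$,
$$\mathbb E_\theta[Y_k;N=j]=\big(1+O(n^{-1/2})\big)\,\nu_k\,\mathbb P_\theta(N=n),\qquad j\in\{n,n+1\}.\tag{S8}$$

### B. General Train: Convexity near the Threshold

**Lemma 2.** *There is $A=A(q,L)$ such that, for large $n$, we have $f''>0$ for every $v\ne0$ and every $T\in\mathcal K_L$ with $\mu(T)\le n-A\sqrt n$.*

*Proof.* Put $s=\mathbb E_\theta S$, $\tilde S=S-s$, $b=\mathbb E_\theta Q>0$ and $w_j=\mathbb E_\theta[S^2;N=j]$. We have
$$\big|\mathbb E_\theta[(Y_k-\nu_k)e^{itY_k}]\big|\le|t|\operatorname{Var}_\theta Y_k\le M|t|\nu_k,\qquad\sum_k|v_k|\nu_k\le\sqrt{nb},$$
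where the second bound uses Cauchy–Schwarz and $\sum_k\nu_k=n$. Expanding $\tilde S$ and $\tilde S^2$, and applying independence and Eq. (S6), gives
$$|\mathbb E_\theta[\tilde Se^{itN}]|\le M|t|\sqrt{nb}\;e^{-cnt^2},\qquad|\mathbb E_\theta[\tilde S^2e^{itN}]|\le(M+M^2nt^2)\,b\,e^{-cnt^2}.$$
In particular, $|\mathbb E_\theta[S^2e^{itN}]|\le C(s^2+b)(1+nt^2)e^{-cnt^2}$. Fourier inversion yields
$$\mathbb E_\theta[\tilde S^2;N=n]\le\frac{Cb}{\sqrt n},\qquad|w_{n+1}-w_n|\le\frac{C(s^2+b)}n .$$
Integrating $s^2\le2S^2+2\tilde S^2$ over $\{N=n\}$ and using Eq. (S7) gives $s^2\le C(\sqrt n\,w_n+b)$. Eqs. (S1) and (S8) now imply
$$
e^{\theta(n+1)-\psi(\theta)}f''=e^\theta w_n-w_{n+1}+\mathbb E_\theta[Q;N=n+1]\ge\Big(\theta-\frac C{\sqrt n}\Big)w_n+\Big(\frac c{\sqrt n}-\frac Cn\Big)b .
$$
By Eq. (S5), $\theta\ge(n-\mu(T))/(Mn)\ge A/(M\sqrt n)$. For $A=MC$, the first term is nonnegative. The second is positive for large $n$. ∎

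### C. Fixed-Interval Train: Critical Rate

Let $\delta=q_M/(4eM)$. For large $n$, Proposition 3 covers all $\lambda\le\delta n$. Consider now $\lambda\ge\delta n$ with $\Delta:=n-\mu_F(\lambda)\ge0$. Then $\lambda\asymp n$, and $T^\lambda\in\mathcal K_{L_0}$ for $L_0=6/(\delta\bar m)$.

Write $p_*=\mathbb P(N=n)$. Undoing the tilt in Eq. (S8) gives $a_k=(1+o(1))\nu_kp_*$, and $\nu_k$ lies within a factor $e^{M\theta}$ of $\bar me^{-k/\lambda}$. By Markov's inequality and Eq. (S7),
$$h_F(\lambda)\le e^{\psi(\theta)-\theta n}\le C\sqrt n\,p_* .\tag{S9}$$
Since $\sum_k(k/\lambda)e^{-k/\lambda}\sim\lambda$, Eq. (3) gives
$$a_k\asymp p_*e^{-k/\lambda},\qquad B(\lambda)\asymp np_* .\tag{S10}$$
From $\Delta=\int_0^\theta\psi''(u)\,du$ we get $\theta\asymp\Delta/n$. If $\Delta=o(n)$, the same calculation therefore gives $B(\lambda)\sim np_*$.

Next, $p_*=e^{-I}\,\mathbb P_\theta(N=n)$, where
$$I=\theta n-\psi(\theta)=\int_0^\theta u\,\psi''(u)\,du\ge c\Delta^2/n .$$
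Thus $B(\lambda)=o(1)$ uniformly for $\Delta\ge n^{3/5}$. For $\Delta\le n^{3/5}$, we use
$$\psi''(0)=\mu_F+\frac{\sigma_m^2-\bar m}{1-e^{-2/\lambda}}=\phi\,\mu_F+O(1).$$
By Eq. (S5), $\psi''=\phi n\,(1+O(n^{-2/5}))$ throughout $[0,\theta]$. Hence $I=\Delta^2/(2\phi n)+o(1)$, and
$$B(\lambda)=(1+o(1))\sqrt{\frac n{2\pi\phi}}\;e^{-\Delta^2/(2\phi n)}\qquad(0\le\Delta\le n^{3/5}).\tag{S11}$$
This exceeds one at $\Delta=0$, while $B\le1/2$ for $\lambda\le\delta n$. The smallest root $\lambda_c$ of $B=1$ therefore exists, and $\Delta_c=n-\mu_F(\lambda_c)$ satisfies Eq. (6).

### D. Bounded Release Sizes: Proof of Proposition 2 in Case (a)

It remains to prove Eq. (4) for $\delta n\le\lambda\le\lambda_c$. In this range, $B(\lambda)\le1$ and $\Delta\ge\Delta_c$.

If $\ell_\lambda(T)\le0$, Eq. (4) holds because $f>0$. Otherwise,
$$T_{3J}\sum_{k\ge3J}a_k<B(\lambda).$$
By Eq. (S10), the sum is at least $cB(\lambda)$. Thus $T_{3J}\le L$ for some $L\ge L_0$ depending only on $q$. Fix this $L$ and the corresponding $A$ from Lemma 2.

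**Case 1: $\mu(T)\le n-A\sqrt n$.** For large $n$ we also have $\Delta\ge A\sqrt n$. Since $\mu$ is convex, Lemma 2 applies on the entire segment from $T^\lambda$ to $T$. This proves Eq. (4).

**Case 2: $n-A\sqrt n<\mu(T)\le n+n^{3/4}$.** Eq. (S4) gives $e^{-L}\le e^{-T_k}\le3/4$ for $2J<k\le3J$, so $\operatorname{Var}N\ge cn$. The Berry–Esseen theorem for bounded independent summands gives $f(T)\ge\varepsilon$, for some $\varepsilon\in(0,1/2)$ depending only on $q$. Since $\ell_\lambda(T)<B(\lambda)$, we may assume $B(\lambda)>\varepsilon$. This forces $\Delta\le n^{3/5}$.

Add the same number $u$ to every age with $k\ge1$, where
$$u=\ln\frac{\mu(T)-\bar m}{\mu_F(\lambda)-\bar m},\qquad0<u\le Cn^{-1/4}.$$
The resulting admissible sequence $T'$ has $\mu(T')=\mu_F(\lambda)$. Either $\ell_\lambda(T')\le0$, or $T'=T^\lambda$, or Case 1 applies to $T'$. In each situation $\ell_\lambda(T')\le f(T')$. Chebyshev's inequality gives $f(T')\le Mn/\Delta_c^2=o(1)$. Since $\sum_ka_k=np_*\le C$,
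$$\ell_\lambda(T)\le\ell_\lambda(T')+u\,np_*=o(1)<\varepsilon\le f(T).$$

**Case 3: $y:=\mu(T)/n>1+n^{-1/4}$.** For $u\ge0$, we have $\mathbb Ee^{-uY_k}\le\exp[(-u+Mu^2/2)\,\mathbb EY_k]$. The resulting Chernoff bound is
$$1-f(T)\le\exp\Big(-\frac{(\mu(T)-n)^2}{2M\mu(T)}\Big)\le\exp\Big(-\frac{y\sqrt n}{8M}\Big).$$
In particular, $f(T)\ge1/2$, so we may assume $B(\lambda)>1/2$. Then $p_*\ge c/n$ by Eq. (S10). For $k=\lceil2\mu(T)/\bar m\rceil$, we have $k/\lambda\le Cy$, and Eq. (S4) gives $T_k\ge\ln2$. Therefore
$$1-\ell_\lambda(T)\ge a_kT_k\ge\frac cn\,e^{-Cy}>\exp\Big(-\frac{y\sqrt n}{8M}\Big)\ge1-f(T),$$
where the strict inequality holds for large $n$, uniformly in $y\ge1$.

Every requirement on $n$ depends only on $q$. This completes the proof of Proposition 2. ∎

### E. Largest Gain over the Fixed-Interval Train

We prove Eq. (7). The ratio equals one for $\lambda\le\lambda_c$. For $\lambda>\lambda_c$, Theorem 1 and the definition of $B$ give
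$$\lambda h_{\min}(\lambda)=\lambda_ch_F(\lambda_c)+\lambda-\lambda_c,\qquad\lambda h_F(\lambda)=\lambda_ch_F(\lambda_c)+\int_{\lambda_c}^\lambda B(r)\,dr.\tag{S12}$$
Fix $\eta\in(0,1)$. If $\mu_F(\lambda)\le n-\eta\Delta_c$, Eqs. (S11) and (S12) bound the ratio by
$$\max_{[\lambda_c,\lambda]}B\le Cn^{(1-\eta^2)/2}=o(n/\Delta_c).$$
At all larger rates, $h_{\min}(\lambda)\ge1-\lambda_c/\lambda\ge(1-\eta-o(1))\Delta_c/n$. The supremum is thus at most $(1+o(1))\,n/[(1-\eta)\Delta_c]$.

Conversely, choose $\lambda$ with $\mu_F(\lambda)=n+\eta\Delta_c$. Chebyshev's inequality gives $h_F(\lambda)\to1$. By Eqs. (S9) and (S10), $h_F(\lambda_c)=O(n^{-1/2})=o(\Delta_c/n)$. Eq. (S12) then gives $h_{\min}(\lambda)\sim(1+\eta)\Delta_c/n$.

Letting $\eta\to0$ shows that the supremum is asymptotic to $n/\Delta_c$, which is Eq. (7). ∎

## III. Doublet Train: Proof of Theorem 5

### A. Lower Bound for Fixed-Interval and Interrupted Trains

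Consider a fixed interval $\tau$, and note that $e^{-0.69}>1/2$. If the current batch and a batch of age at most $0.69$ both have size $d$, a hit occurs with conditional probability $1-o(1)$. There is at least one earlier batch this young if $\tau\le0.69$, and there are at least two if $\tau\le0.345$. Hence, with an error term independent of $\tau$,
$$h_F(1/\tau)\ge(1-o(1))\,\rho^2\Big(2-\frac{2\tau}{0.69}\Big)\qquad(\tau>0).$$
The same affine bound holds at $\tau=0$ if the left side is assigned the value one. Now
$$1-\frac{R(\lambda')}{\lambda}=\Big(1-\frac{\lambda'}\lambda\Big)+\frac{\lambda'}\lambda\,h_F(\lambda')$$
is an average of the values at $\tau=0$ and $\tau=1/\lambda'$, with mean interval $1/\lambda=0.36$. It is therefore at least $(\frac{22}{23}-o(1))\rho^2$.

### B. Upper Bound for the Doublet Train

Let $N_d$ count the survivors from batches of size $d$. Batch $k$ contributes to $N_d$ with probability at most $\rho\min(1,de^{-T_k})$, and these probabilities sum to $O(\rho\ln d)$. The probability that three or more batches contribute is thus $O(\rho^3\ln^3d)=o(\rho^2)$.

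A single batch cannot give $N_d\ge1.495\,d$. For two batches $j<k$ to do so, each must retain at least $0.495\,d$ molecules. By Markov's inequality, this has probability at most $5\rho^2e^{-T_j-T_k}$, which is summable over pairs. By the law of large numbers, the probability that a given pair reaches $1.495\,d$ is $o(\rho^2)$ unless $e^{-T_j}+e^{-T_k}\ge1.495$. Since $e^{-0.71}<0.495$, the only exception is the pair $(0,1)$ at the second spike of a doublet. Half of all spikes are of this kind, so dominated convergence gives
$$\mathbb P(N_d\ge1.495\,d)\le(\tfrac12+o(1))\rho^2 .$$
This settles setting (i).

In setting (ii), it remains to show that the other batches supply $0.005\,d$ or more molecules with probability $o(\rho^2)$. Batches larger than $d$ contribute a mean of $O(d^4e^{-d^6})=o(\rho^2)$ molecules.

Batches smaller than $d$ have size at most $d^{1/4}$. If they supply $0.005\,d$ survivors, at least half of these have age at least $cd^{3/4}$, for an absolute constant $c>0$. The total age $W$ of the survivors from these batches is then at least $c'd^{7/4}$. However,
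$$\mathbb Ee^{W/2}\le\prod_k\big(1+e^{-T_k/2}\big)^{d^{1/4}}=e^{O(d^{1/4})}.$$
The event therefore has probability at most $\exp(-c'd^{7/4}/2+O(d^{1/4}))$. This is $o(\rho^2)$, because $\rho^2=\exp(-2d^{3/2})$. ∎
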